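# Convex Separability with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well one can approximate the smallest number of red and blue points in $\mathbb{R}^d$ that a convex set misclassifies. For every fixed $d$, a $d$-approximation can be computed in polynomial time. For $d=3$ we give a $(1+\varepsilon)$-approximation in quasi-polynomial time. For every $d\ge4$ we show that the factor $d$ is optimal, assuming the Unique Games Conjecture. The lower bound realizes hard instances of $d$-uniform hypergraph vertex cover as sets of facets of a $d$-polytope.

## 1 Introduction

Let $\mathcal R$ and $\mathcal B$ be multisets of *red* and *blue* points in $\mathbb R^d$, with rational coordinates and of total size $n$. The dimension $d$ is fixed. A *convex separator* is a closed convex set $K$. Its *outliers* are the blue points outside $K$ and the red points inside $K$. We write $\mathrm{opt}$ for the minimum number of outliers.

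Har-Peled and Koltun [12] studied separability with outliers for hyperplanes and spheres, and proposed the family of all convex bodies as a further case. This case differs in kind. Convex sets have no bounded description and have infinite VC-dimension, so the enumeration and sampling methods used for hyperplanes do not apply.

In the plane, an optimal convex separator can be found in time $O(n^3)$ [5]. Abam, Lavasani and Pankratov [1] studied the complementary objective, the signed weight of the enclosed points. They showed that maximizing it is NP-hard for $d=3$, and hard to approximate for $d\ge4$.

For the number of outliers, the known hardness technique uses neighborly polytopes, as in [1]. Every graph is a set of edges of a cyclic 4-polytope, and red points at the midpoints of these edges encode vertex cover. With [19], this excludes factors below 2. In the same way, [14] excludes factors below $\lfloor d/2\rfloor$ under the Unique Games Conjecture (UGC) [13]. We know of no earlier approximation scheme for $d=3$, or tight bound for any $d\ge4$.

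We show the following.

- For every $d$, a separator with at most $d\cdot\mathrm{opt}$ outliers can be computed in polynomial time (Theorem 2.1).
- For $d=3$, a separator with at most $(1+\varepsilon)\,\mathrm{opt}$ outliers can be computed in quasi-polynomial time (Theorem 3.1). Hence this case is not APX-hard, unless NP has quasi-polynomial algorithms.
- For every $d\ge4$ and $\varepsilon>0$, approximating $\mathrm{opt}$ within $d-\varepsilon$ is NP-hard, assuming UGC (Theorem 4.1).

Thus, with quasi-polynomial time allowed, the thresholds in dimensions $2,3,4,5,6,\dots$ are $1,1,4,5,6,\dots$.

The first result is a simple rounding argument. The second follows the recursive pattern of [2, 18]. The difficulty is that an optimal separator may have far more facets than outliers, so its boundary cannot be simplified at small relative cost. We instead split the input into overlapping parts, such that the overlap contains few outliers.

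The third result cannot come from embedding arbitrary $d$-uniform hypergraphs, since $d-1$ vertices of a simplicial $d$-polytope lie in at most two facets. We use hard hypergraphs in which every edge meets only two blocks of constant size, obtained by the method of Dinur and Safra [8] and Khot and Regev [14]. We then lift them to facet hypergraphs without creating large independent sets.

The combinatorial part of the lift is inspired by Burling's graphs [6], their description by on-line games [15], and the rectangles of Pach and Tardos [20]. Geometric hypergraphs with large chromatic or transversal number also appear in [9, 16]. Here the construction must in addition carry an arbitrary constraint graph.

## 2 A $d$-Approximation

**Theorem 2.1** *For every fixed $d$, a convex separator with at most $d\cdot\mathrm{opt}$ outliers can be computed in polynomial time.*

*Proof:* Either the empty separator is optimal, or an optimal separator contains a blue point $o$. We try every $o$.

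Suppose $r\in\operatorname{conv}(S\cup\{o\})$. Following the ray from $o$ through $r$ to the relative boundary shows that $r\in\operatorname{conv}(T\cup\{o\})$ for some $T\subseteq S$ with $|T|\le d$.

Consider the linear program that minimizes $\sum_{p\in\mathcal R\cup\mathcal B}x_p$ over $x\ge0$, subject to
$$x_r+\sum_{b\in T}x_b\ge1\qquad\text{for all } r\in\mathcal R,\ T\subseteq\mathcal B \text{ with } |T|\le d,\ r\in\operatorname{conv}(T\cup\{o\}).$$
For the correct $o$, its value is at most $\mathrm{opt}$.

Choose $\theta\in(0,1)$ uniformly, and let $K$ be the convex hull of $o$ and the blue points with $x_b<\theta/d$. A blue point $b$ is an outlier with probability at most $dx_b$. A red point $r\in K$ satisfies $x_r\ge1-\theta$, which has probability at most $x_r$. Trying the $O(n)$ relevant values of $\theta$ gives the theorem. ∎

## 3 Three Dimensions

**Theorem 3.1** *For $d=3$ and $0<\varepsilon<1$, a convex separator with at most $(1+\varepsilon)\,\mathrm{opt}$ outliers can be computed in time $n^{(\varepsilon^{-1}\log n)^{O(1)}}$, times a polynomial in the input length.*

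### 3.1 Anchored Instances

An *anchored instance* $(A,Q)$ consists of a set $A$ of colored points and a nonempty finite set $Q$ of *anchors*. A *solution* is a set $O\subseteq A$ such that no red point of $A\setminus O$ lies in the convex hull of $Q$ and the blue points of $A\setminus O$.

We first obtain general position. Guess $o$ as in Section 2 and make it the origin. Let $\eta>0$ be sufficiently small, of polynomial bit length. Multiply every red point by $1-\eta$. Let $Q_0$ be the vertex set of a fixed tetrahedron around the origin, scaled by $\eta$.

If a red point was in $\operatorname{conv}(S\cup\{o\})$, it is now in $\operatorname{conv}(S\cup Q_0)$, at distance $\Omega(\eta^2)$ from the boundary. If it was outside, it remains outside by a margin much larger than $\eta$. We may therefore move all points by at most $\eta^3$ so that no four are coplanar. It suffices to approximate the smallest solution of $(\mathcal R\cup\mathcal B,Q_0)$.

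Two points *see each other past $Q$* if the segment between them is disjoint from $\operatorname{conv}Q$.

**Lemma 3.2** *Let $r\notin\operatorname{conv}Q$, and let $T$ be a minimal set with $r\in\operatorname{conv}(Q\cup T)$. Then any two points of $T\cup\{r\}$ see each other past $Q$.*

*Proof:* By minimality, no point of $T$ lies in $\operatorname{conv}Q$. Write $r$ as a convex combination of $Q\cup T$.

If $q=\lambda t+(1-\lambda)t'\in\operatorname{conv}Q$ for some $t,t'\in T$, trade multiples of $t$ and $t'$ for $q$ until one of their coefficients vanishes. If $q=\lambda r+(1-\lambda)t\in\operatorname{conv}Q$, substitute $t=(q-\lambda r)/(1-\lambda)$ and solve for $r$. In both cases we get a convex combination that omits a point of $T$, a contradiction. ∎

### 3.2 Splitting an Instance

**Lemma 3.3** *For $0<\beta\le1/12$ there is $m=(\beta^{-1}\log n)^{O(1)}$ with the following property. Suppose the smallest solution of $(A,Q)$ has size $k>m$. Then there exist*

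- *a set $Q'$, obtained from $Q$ by adding at most $m$ blue points of $A$;*
- *a set $D$, consisting of the blue points of $A$ in a union of at most $m$ halfspaces;*
- *sets $A_1,A_2$, each the intersection of $A'=A\setminus(D\cup\operatorname{conv}Q')$ with a union of at most $m$ halfspaces.*

*Let $O_0$ consist of $D$ and the red points of $A$ in $\operatorname{conv}Q'$. These sets satisfy:*

*(a) If $O_i$ is a solution of $(A_i,Q')$ for $i=1,2$, then $O_0\cup O_1\cup O_2$ is a solution of $(A,Q)$.*

*(b) The instances $(A_i,Q')$ have solutions of sizes $k_i\le3k/4$, with $|O_0|+k_1+k_2\le(1+\beta)k$.*

*Proof:* Let $X$ be a smallest solution, and let $K$ be the convex hull of $Q$ and the blue points of $A\setminus X$. Then $X$ is exactly the set of outliers of $K$. Put $\delta=c\beta^2/\log^3n$ for a small constant $c$. We take $m$ large enough that $\delta k$ exceeds a large constant times $\log n$.

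**Choosing $Q'$ and $D$.** We adapt the greedy construction of weak nets [3]. It uses the first selection lemma [4]: for any set $C$ of at least four points in $\mathbb R^3$, some point lies in $\Omega(|C|^4)$ of the tetrahedra spanned by $C$.

Start with $Q'=Q$ and $D=\emptyset$, and maintain $X'=X\setminus(D\cup\operatorname{conv}Q')$. Call a tetrahedron *live* if its vertices are in $X'$ and it is disjoint from $\operatorname{conv}Q'$. Suppose a halfspace disjoint from $\operatorname{conv}Q'$ contains more than $\delta k$ points of $X'$. Then some point $q$ lies in $\Omega(\delta^4k^4)$ live tetrahedra.

- If $q\in K$, add to $Q'$ at most four vertices of $K$ whose hull contains $q$.
- If $q\notin K$, take a halfspace that contains $q$ and misses $K$, and add its blue points to $D$. All points of $X$ in this halfspace are blue, so they all leave $X'$.

In either case no tetrahedron containing $q$ remains live. The process therefore stops after $O(\delta^{-4})$ rounds. At that time,
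$$\text{every halfspace disjoint from }\operatorname{conv}Q'\text{ contains at most }\delta k\text{ points of }X'.\tag{1}$$

We have $Q'\subseteq K$, and $X$ is the disjoint union of $O_0$ and $X'$. Also, $X'\cap A_i$ is a solution of $(A_i,Q')$ for any $A_i\subseteq A'$. If $|X'|\le3k/4$, take $A_1=A'$ and $A_2=\emptyset$. Assume from now on that $|X'|>3k/4$.

**An inner polytope.** We construct a simple polytope $P\subseteq\operatorname{conv}Q'$ with $O(\delta^{-1}\log^3n)$ facets, each having $O(\delta k)$ points of $X'$ beyond it. This is a variant of the approximation of levels in [11].

Sample each point of $X'$ with probability $C_0\ln n/(\delta k)$, for a large constant $C_0$, and put $t=\lceil2C_0\ln n\rceil$. Halfspaces cut out $O(n^3)$ subsets of $X'$. By Chernoff's inequality, some sample $Y$ has the following properties.

- $4(t+3)<|Y|=O(\delta^{-1}\log n)$.
- A halfspace with at most $\delta k$ points of $X'$ has at most $t$ points of $Y$.
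- A halfspace with at most $t+3$ points of $Y$ has at most $8\delta k$ points of $X'$.

Let $\mathcal H$ consist of the closed halfspaces that have three points of $Y$ on their boundary and at most $t$ in their interior. The Clarkson–Shor bound [7] gives $|\mathcal H|=O(|Y|t^2)$.

Every point $x\notin\operatorname{conv}Q'$ lies in a member of $\mathcal H$. Indeed, by (1), it lies in a halfspace $h$ with $|Y\cap h|\le t$. It is then beyond a facet of $\operatorname{conv}(Y\setminus h)$, and this facet defines a member of $\mathcal H$. On the other hand, a centerpoint of $Y$ lies in no member of $\mathcal H$.

So the complement of $\bigcup\mathcal H$ is the interior of a polytope contained in $\operatorname{conv}Q'$. Moving the bounding planes slightly and generically inward gives $P$.

**Choosing $A_1$ and $A_2$.** Assign each point of $X'$ to one facet of $P$ that it lies beyond. Apply the planar separator theorem [17] to the adjacency graph of the facets. It partitions them into $F_0,F_1,F_2$, where $|F_0|=O\big((\delta^{-1}\log^3n)^{1/2}\big)$, no facet of $F_1$ is adjacent to one of $F_2$, and each of $F_1,F_2$ is assigned at most $2k/3$ points.

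Let $A_i$ be the set of points of $A'$ beyond some facet of $F_i\cup F_0$. Then $A_1\cup A_2=A'$.

The number of points of $X'$ beyond a facet of $F_0$ is $O(|F_0|\delta k)\le\beta k$. The facets that a given point lies beyond form a connected set. So every other point of $X'$ lies beyond facets of only one of $F_1,F_2$. Hence $k_i=|X'\cap A_i|$ satisfies $k_i\le2k/3+\beta k$ and $k_1+k_2\le|X'|+\beta k$. This proves (b).

For (a), suppose $p,p'\in A'$ see each other past $Q'$. Some linear function is larger at both points than anywhere on $P$. It is a nonnegative combination of the three facet normals at a vertex of $P$ that maximizes it. Thus $p$ and $p'$ lie beyond equal or adjacent facets. It follows that a subset of $A'$ whose points pairwise see each other is contained in $A_1$ or in $A_2$.

If (a) fails, then some red point $r\in A'$ and some minimal blue set $T\subseteq A'$ avoid $O_1\cup O_2$ and satisfy $r\in\operatorname{conv}(Q'\cup T)$. By Lemma 3.2, $T\cup\{r\}\subseteq A_i$ for some $i$. This contradicts that $O_i$ is a solution. ∎

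### 3.3 The Algorithm

*Proof of Theorem 3.1:* Given $(A,Q)$ and a depth $\ell$, the algorithm returns the smallest valid solution among the following candidates.

- The set $A$, and all its subsets of size at most $m$.
- If $\ell>0$, the set $O_0\cup O_1\cup O_2$ for every choice of $Q',D,A_1,A_2$ of the form in Lemma 3.3. Here $O_i$ is computed recursively for $(A_i,Q')$ with depth $\ell-1$.

There are $n^{O(m)}$ choices, and validity is tested by linear programming. By Lemma 3.3 and induction, if the optimum $k$ is at most $(4/3)^\ell m$, then the output has size at most $(1+\beta)^\ell k$. Take $\ell=\lceil\log_{4/3}n\rceil$ and $\beta=\varepsilon/(12\ell)$. The recursion tree has size $n^{O(m\ell)}$. ∎

## 4 Four and More Dimensions

**Theorem 4.1** *Assume UGC. For every fixed $d\ge4$ and $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}$ in $\mathbb R^d$ within a factor of $d-\varepsilon$.*

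The blue points will form tiny clusters along a moment curve. Each red point will be the centroid of a facet with $d-2$ vertices in one cluster and two in another. Throughout this section, $e=d-4$.

### 4.1 Constraints on Two Blocks

An instance of the intermediate problem has a finite set $U$ with the uniform measure, a finite probability space $\Omega$, and a probability distribution on *constraints*. A constraint consists of a pair $u,u'\in U$ and a list of *forbidden tuples* of the form
$$\big((u,\sigma_1),\dots,(u,\sigma_{d-2}),(u',\sigma_{d-1}),(u',\sigma_d)\big),\qquad\sigma_i\in\Omega.$$
A set $S\subseteq U\times\Omega$ *violates* the constraint if it contains all entries of one of these tuples.

**Lemma 4.2** *Assume UGC. For every rational $0<\delta<1/2$ there is a fixed $\Omega$, with rational probabilities, for which it is NP-hard to distinguish the following cases.*

*Yes: some set of measure at least $1-1/d-\delta$ violates no constraint.*

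*No: every set of measure at least $\delta$ violates at least a $\delta^2/8$ fraction of the constraints.*

*Proof:* We follow [8, 14]. Let $\Omega=2^{[R]}$, with the product measure $\mu_p$ that includes each element with probability $p=1-1/d-\delta/2$.

**Claim.** There is a constant $J$, independent of $R$, such that every $F\subseteq\Omega$ with $\mu_p(F)\ge\delta/2$ has a *core* of at most $J$ elements of $[R]$, with the following property. If permuted copies of two such families $F,F'$ have disjoint cores, then some $d-2$ members of the first and two members of the second have empty intersection. Repetitions are allowed.

To prove this, we may assume that the families are closed upward. The influence of an element is the probability that flipping it changes membership in $F$. By Russo's formula, the total influence under $\mu_q$ is the derivative of $\mu_q(F)$. So it is at most $2/\delta$ for some $q\in[p,1-1/d]$.

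Friedgut's theorem [10] (see [8] for biased measures) gives a family $F_0$ with $\mu_q(F\triangle F_0)\le\delta/(8d)$ that depends only on a set $C$ of at most $J_0=J_0(d,\delta)$ elements. Since $\mu_q(F_0)\ge\delta/4$, we have $\mu_q(F\mid F_0)\ge1-1/(2d)$. By monotonicity,
$$\Pr_{x\sim\mu_q}[x\cup C\in F]\ge1-1/(2d).$$

The core consists of $C$ and all elements of influence at least $d^{-2J_0}/(4dJ_0)$. Let $C'$ be disjoint from the core, with $|C'|\le J_0$. Fixing at most $2J_0$ coordinates multiplies an influence by at most $d^{2J_0}$. So removing the elements of $C'$ one at a time lowers the probability above by at most $1/(4d)$ in total. By monotonicity again,
$$\Pr_{x\sim\mu_{1-1/d}}\big[(x\cup C)\setminus C'\in F\big]\ge1-3/(4d).$$

Now let $F,F'$ have disjoint cores, with corresponding sets $C,C'$. Choose $x_1,\dots,x_d\subseteq[R]$ by omitting each element from exactly one of them, uniformly and independently. Put $\sigma_i=(x_i\cup C)\setminus C'$ for $i\le d-2$, and $\sigma_i=(x_i\cup C')\setminus C$ otherwise. These sets have empty intersection. With probability at least $1/4$, they all belong to the required families. This proves the claim.

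We use UGC in the following equivalent form [14]. The input is a bipartite graph on $U\cup V$, regular on the side $U$, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\lambda$ satisfies the edge if $\pi_{uv}(\lambda(u))=\lambda(v)$. For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish two cases. In the first, some labeling satisfies all edges at a $1-\eta$ fraction of the vertices of $U$. In the second, no labeling satisfies more than an $\eta$ fraction of the edges. We take $\eta=\delta^2/(8J^2)$.

To generate a constraint, pick a random edge $uv$, and then a random edge $u'v$ at $v$. Forbid the tuples for which
$$\pi_{uv}(\sigma_1\cap\dots\cap\sigma_{d-2})\cap\pi_{u'v}(\sigma_{d-1}\cap\sigma_d)=\emptyset.$$

In the first case, take the pairs $(u,\sigma)$ such that all edges at $u$ are satisfied and $\lambda(u)\in\sigma$. This set violates nothing and has measure at least $p-\eta$.

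In the second case, let $S$ have measure at least $\delta$. Call $u$ *heavy* if $\{\sigma:(u,\sigma)\in S\}$ has measure at least $\delta/2$. At least a $\delta/2$ fraction of $U$ is heavy. By Cauchy–Schwarz, $u$ and $u'$ are both heavy with probability at least $\delta^2/4$.

Let $\rho$ be the probability that both are heavy and their permuted cores intersect. Label each heavy $u$ at random from its core, and let each $v$ copy the permuted label of a random neighbor. This satisfies an expected fraction of at least $\rho/J^2$ of the edges, so $\rho\le\delta^2/8$. By the claim, all other constraints between heavy vertices are violated. ∎

### 4.2 The Combinatorics of a Cluster

Fix a finite set $\Sigma$ of *labels*. Take a complete $D$-ary tree with $L$ levels below the root, the leaves being on level 1. A *node* will mean a non-root node. Number the nodes $1,\dots,N$ in preorder, so that the subtree of $j$ is an interval $\{j,\dots,m(j)\}$. Node $i$ *precedes* $j$ if it comes earlier in postorder, that is, if $i$ is a proper descendant of $j$ or $m(i)<j$.

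- A *history* $\omega$ gives each node a value in $\mathcal V=\Sigma\times\{+1,-1\}\times\{\text{stay},\text{leave}\}$. The second component is the *sign* of the node.
- A *slot* is a node $j$, together with values for all nodes that precede $j$. A random slot is obtained from a uniform level, a uniform node on that level, and a uniform history.
- A *particle* is a slot together with a label. A history determines one particle at every node. The *cluster* is the set of all particles.
- Consider a history and a leaf $x$ such that all nodes on the path from $x$ to the root have the same sign $s$. The particles at the nodes of this path that stay, listed from the bottom up, form a *chain of sign $s$*.

**Lemma 4.3** *For every $\gamma>0$ one can choose $L$ and $D$ so that the following holds. Let $Y$ be a set of slots of measure at least $\gamma$. For every sign $s$ and every sequence of at most $d$ labels, some chain of sign $s$ has exactly these labels and has all its slots in $Y$.*

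*Proof:* Let $L=\lceil2d/\gamma\rceil$. Choose a uniform history $\omega$ and a uniform leaf $x_1$. Let $x_1,\dots,x_{L+1}$ be the path to the root. Let $f_t$ indicate whether the slot of $\omega$ at $x_t$ is in $Y$.

Since $\mathbb E\sum_tf_t\ge\gamma L$, we have $\sum_tf_t\ge d$ with probability at least $\gamma/2$. So some $\chi\in\{0,1\}^L$ with at least $d$ ones satisfies $\Pr[f=\chi]\ge\gamma2^{-L-1}$.

Prescribe values $g_1,\dots,g_L\in\mathcal V$ along the path, all of sign $s$. Put the desired labels, marked "stay", on levels with $\chi_t=1$, and mark all other levels "leave". Define
$$p_t=|\mathcal V|^t\Pr\big[f=\chi,\ \omega(x_\tau)=g_\tau\text{ for all }\tau\le t\big].$$
It suffices to show that $p_L>0$.

Condition on $x_{t+1}$. For each of its children $j$, let
$$Z_j=|\mathcal V|^{t-1}\,B_j\cdot\big(|\mathcal V|\,\mathbf 1[\omega(j)=g_t]-1\big).$$
Here $B_j$ is the probability, given $\omega$ and $x_t=j$, that $f_\tau=\chi_\tau$ for $\tau\le t$ and $\omega(x_\tau)=g_\tau$ for $\tau<t$.

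The factor $B_j$ depends only on the values at nodes preceding $j$. So does $Z_i$, for every earlier sibling $i$ of $j$. The last factor of $Z_j$ has mean zero and is independent of these values. Hence the $Z_j$ are orthogonal, and they are bounded by $|\mathcal V|^L$.

The variables $f_\tau$ with $\tau>t$ do not depend on the choice of the child. Therefore
$$|p_t-p_{t-1}|=\Big|\,\mathbb E\Big[\mathbf 1[f_\tau=\chi_\tau\text{ for all }\tau>t]\cdot\frac1D\sum_jZ_j\Big]\Big|\le\frac{|\mathcal V|^L}{\sqrt D}.$$
For large $D$ this gives $p_L\ge p_0/2>0$. ∎

### 4.3 The Geometry of a Cluster

From now on $\Sigma=\Omega\times[W]^e$, for an integer $W$. A *corner* in $[W]^e$ is a sequence $z^0,z^1,\dots,z^e$ in which $z^i$ is obtained from $z^0$ by increasing the $i$-th coordinate. A *corner chain* is a chain of length $d-2$ whose labels have second components $z^0,z^1,\dots,z^e,z^0$, for some corner. When $d=4$, every chain of length two is a corner chain.

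In the next lemma, $\Delta$ will be the signed distance to a partner cluster. Of two partners, one sees $\Delta$ and the other sees $-\Delta$. This is why we need chains of both signs.

**Lemma 4.4** *There are an integer $T$, and a time $\theta\in\{0,\dots,T-1\}$ for each chain of length at least two, with the following property. For every sufficiently large integer $\Lambda$, each particle $a$ can be given $\xi_a\in\mathbb Q$, $\zeta_a\in\mathbb Q^e$ and a rational quadratic polynomial $q_a$, such that (a) and (b) hold whenever $\Delta$ has the sign of the chain and $\Lambda^{\theta-2}\le|\Delta|\le\Lambda^{\theta+2}$.*

*(a) For a chain of length two, some function $b+\alpha\xi_a+q_a(\Delta)$ vanishes on the chain and is positive on all other particles. The two values $\xi_a$ on the chain are distinct.*

*(b) For a corner chain, some function $b+\alpha\xi_a+\beta\cdot\zeta_a+q_a(\Delta)$ vanishes on the chain and is positive on all other particles. The points $(\xi_a,\zeta_a)$ of the chain are affinely independent.*

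*Proof:* **Coordinates.** Put $M=40N$ and $E=3M(N+1)$. The slot of a particle $a$ determines a particle at every preceding node. Those at nodes that stay are the *elders* of $a$. If $a'$ is an elder of $a$, its own elders are exactly the elders of $a$ that precede it. So this is the ancestor relation of a forest on the particles.

A depth-first traversal of this forest gives each particle an interval $[l_a,l'_a]$, where all endpoints are distinct positive multiples of $E$. The interval of $a$ is contained in those of its elders, and unrelated particles have disjoint intervals.

Let $\mathrm{Left}(j)$ be the set of earlier siblings of $j$ and of the ancestors of $j$. All of them precede $j$. For a particle $a$ at node $j$, with label $(\sigma,z)$ and with signs $s_i$ recorded in its slot, define
$$\xi_a=-\Lambda^{-Mj-M/2}-\sum_{i\in\mathrm{Left}(j)}\Lambda^{-Mi-10m(i)-5},\qquad\zeta_a=(\Lambda^{Ez_1},\dots,\Lambda^{Ez_e}),$$
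$$q_a(\Delta)=\Lambda^{l_a}+\Delta\sum_{i\in\mathrm{Left}(j)}s_i\Lambda^{-Mi}+\Lambda^{-l'_a}\Delta^2.$$

Fix a chain $a_1,\dots,a_\ell$ of sign $s$, with a history $\omega$ and a leaf $x$ that define it. Let $a_*=a_\ell$ be its top particle, at node $j_*$. The time of the chain is
$$\theta=l_{a_*}+Mj_*+M/2-10x,$$
and we take $T=\max_al'_a$. Write $\Delta=s\Lambda^\tau$ with $|\tau-\theta|\le2$. Then $0<\tau-l_{a_*}<E/3$.

**A function that singles out the chain.** Let $y\in[10x-4,10x+4]$. With $s_i$ the signs in $\omega$, put
$$\varphi_i=\Lambda^{y-Mi-M/2},\qquad\psi_i=ss_i\Lambda^{-Mi}-\Lambda^{y-Mi-10m(i)-5}.$$
If $m(i)<x$, the second term of $\psi_i$ dominates, so $\psi_i<0$. If $m(i)\ge x$, the first term dominates. Thus $\frac12\Lambda^{-Mi}\le|\psi_i|\le2\Lambda^{-Mi+10N}$, and
$$1\gg|\psi_1|\gg\varphi_1\gg|\psi_2|\gg\varphi_2\gg\dots\gg\varphi_N\gg\Lambda^{-E/3}.\tag{2}$$
Here $\gg$ means that the ratio tends to infinity with $\Lambda$, uniformly in $y$.

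Define
$$G(a)=\Lambda^y\xi_a+\frac{q_a(\Delta)}{|\Delta|}-\sum_{i\in\mathrm{Left}(x)}\psi_i,\qquad\rho_a=\Lambda^{l_a-\tau}+\Lambda^{\tau-l'_a}.$$
If $a$ is neither $a_*$ nor an elder of $a_*$, then $\tau$ is at distance at least $2E/3$ from $[l_a,l'_a]$. In this case $G(a)=\rho_a+o(1)>0$.

Every remaining particle is the particle of $\omega$ at some node $j$, and satisfies
$$G(a)=\rho_a-\varphi_j+\sum_{i\in\mathrm{Left}(j)\setminus\mathrm{Left}(x)}\psi_i-\sum_{i\in\mathrm{Left}(x)\setminus\mathrm{Left}(j)}\psi_i.$$
For an elder of $a_*$ we have $\rho_a\le2\Lambda^{-E}$, which is negligible. We use (2) to find the dominant term.

Suppose $j$ is not on the path from $x$ to the root. Let $j'$ and $x'$ be the siblings at which the paths to $j$ and $x$ diverge. If $j'<x'$, the dominant term is $-\psi_{j'}$, which is positive because $m(j')<x$. If $x'<j'$, it is $\psi_{x'}$, which is positive because $m(x')\ge x$ and $s_{x'}=s$. So $G(a)>0$.

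If $j$ is on the path, then $a$ belongs to the chain. The two sums involve only proper descendants of $j$, so $\varphi_j$ dominates them.

Altogether, $G$ is positive outside the chain, and
$$G(a_i)=-(1+o(1))\varphi_{j_i}\quad(i<\ell),\qquad G(a_*)=\Lambda^{l_{a_*}-\tau}-(1+o(1))\varphi_{j_*},$$
where $j_i$ is the node of $a_i$. Since $j_1>j_2>\dots>j_\ell$, we have $0>G(a_1)>\dots>G(a_{\ell-1})>-1$.

**Making the values on the chain equal.** Let
$$F(a)=G(a)-G(a_1)+\beta\cdot(\zeta_a-\zeta_{a_1}).$$
In case (a), take $\beta=0$. In case (b), the vector $\zeta_{a_{i+1}}$ differs from $\zeta_{a_1}$ only in coordinate $i$, for $1\le i\le e$. There it is larger by a factor of at least $\Lambda^E$. So there is a unique $\beta_i>0$ with $F(a_{i+1})=0$, and $\beta\cdot\zeta_{a_1}=O(\Lambda^{-E})$.

In both cases $F$ vanishes on $a_1,\dots,a_{\ell-1}$. Outside the chain,
$$F(a)\ge-G(a_1)-O(\Lambda^{-E})>0.$$
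Finally,
$$F(a_*)=G(a_*)-G(a_1)=\big(\Lambda^{10x-y+\theta-\tau}-1+o(1)\big)\varphi_{j_*}.$$
This is positive at $y=10x-4$ and negative at $y=10x+4$, so it vanishes for some $y$. Then $|\Delta|F$ is the required function.

The value $F(a_*)$ depends on $y$ only through $\Lambda^y(\xi_{a_*}-\xi_{a_1})$, so $\xi_{a_*}\ne\xi_{a_1}$. Together with the form of the vectors $\zeta_{a_i}$, this gives affine independence. ∎

### 4.4 Placing the Clusters

Two partner clusters see the same $|\Delta|$, but their chains may have different times. We therefore use many rescaled copies of the cluster.

Fix integers $H\ge2$ and $A\ge2$, and an integer $\Lambda\ge2A$ that is large enough for Lemma 4.4. The integers in $[0,T^H)$ are called *scales*.

A *window* of depth $h\in\{0,\dots,H-1\}$ is an interval $[o,o+Tr)$ of scales, where $r=T^{H-h-1}$ and $Tr$ divides $o$. Its *$\theta$-th part* is $[o+\theta r,o+(\theta+1)r)$. The windows form a $T$-ary tree. A random window has a uniform depth and is uniform among the windows of that depth.

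An *address* $w$ assigns a digit $w_k\in\{0,\dots,A-1\}$ to every scale $k$.

We create one cluster for every triple consisting of $u\in U$, a window and an address. Its *position* $t$ is $\sum_kw_k\Lambda^k$ plus an offset in $[0,1/2]$, with different offsets for different clusters. For the window $[o,o+Tr)$, apply Lemma 4.4 with $\Lambda^r$ in place of $\Lambda$, and write
$$\tilde q_a(\Delta)=q_a(\Delta/\Lambda^o)=c_{a,2}\Delta^2-2c_{a,3}\Delta+c_{a,4}.$$

Let $\Gamma(t)=(t,t^2,t^3,t^4)$, and let $\kappa>0$ be small. If the window has depth $h$, we place particle $a$ at
$$\Big(\Gamma(t)+\kappa^{H-1}\xi_a\Gamma'(t)+\kappa^H\sum_{j=2}^4c_{a,j}\frac{\Gamma^{(j)}(t)}{j!},\ \ \kappa^{H+h}\zeta_a\Big)\in\mathbb R^4\times\mathbb R^e.$$
A *facet* will mean a set of $d$ affinely independent placed particles on which some affine function vanishes, while being positive on all others.

**Lemma 4.5** *One can choose $\kappa$, of polynomial bit length, so that the following holds. Take a corner chain of sign $+1$ and time $\theta$, in a cluster with window $I$ and address $w$. Take a chain of length two, sign $-1$ and time $\theta'$, in a cluster with window $I'$ and address $w'$. Suppose that*

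- *$I'$ is contained in the $\theta$-th part of $I$; and*
- *$w$ and $w'$ differ only at one scale $k$, which lies in the $\theta'$-th part of $I'$, and $w_k<w'_k$.*

*Then the union of the two chains is a facet.*

*Proof:* Let $t,t'$ be the positions of the clusters, and $h<h'$ the depths of their windows. Then $\Delta=t'-t$ lies in $[\Lambda^{k-1},\Lambda^{k+1}]$. The scale $k$ is in the $\theta$-th part of $I$ and in the $\theta'$-th part of $I'$. So Lemma 4.4 applies to $\tilde q_a(\Delta)$ in the first cluster, and to $\tilde q_a(-\Delta)$ in the second.

A polynomial $P$ of degree at most four defines an affine function on $\mathbb R^4$, whose value at $\Gamma(t)+\sum_jc_j\Gamma^{(j)}(t)/j!$ is $P(t)+\sum_jc_jP^{(j)}(t)/j!$. Take
$$P(x)=(x-t)^2(x-t')^2+C(x),$$
where $C$ is the cubic with $C(t)=\kappa^Hb$, $C'(t)=\kappa\alpha$, $C(t')=\kappa^Hb'$ and $C'(t')=\kappa\alpha'$. Add the linear function $\kappa^{-h}\beta$ on $\mathbb R^e$, and call the result $\Phi$.

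The Taylor coefficients of $(x-t)^2(x-t')^2$ at $t$ are $0,0,\Delta^2,-2\Delta,1$. At $t'$ they are the same with $-\Delta$ in place of $\Delta$. Hence, as $\kappa\to0$,
$$\kappa^{-H}\Phi(a)=\begin{cases}b+\alpha\xi_a+\beta\cdot\zeta_a+\tilde q_a(\Delta)+O(\kappa)&\text{in the first cluster,}\\ b'+\alpha'\xi_a+\tilde q_a(-\Delta)+O(\kappa)&\text{in the second cluster.}\end{cases}$$
In any other cluster, at position $t''$, we have $\Phi(a)=(t''-t)^2(t''-t')^2+O(\kappa)$.

Requiring $\kappa^{-H}\Phi$ to vanish on both chains gives $d$ linear equations in the $d$ unknowns $b,\alpha,\beta,b',\alpha'$. By Lemma 4.4, the limiting system at $\kappa=0$ is nonsingular, and its solution makes the expressions above positive at all other particles. Both properties persist for small $\kappa$. Nonsingularity also shows that the $d$ points are affinely independent.

By Cramer's rule, all these requirements are sign conditions on polynomials in $\kappa$ of bounded degree, with rational coefficients of polynomial bit length. So a value of $\kappa$ of polynomial bit length satisfies all of them. ∎

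### 4.5 The Reduction

*Proof of Theorem 4.1:* Start from an instance of Lemma 4.2. The placed particles are indexed by
$$(U\times\Omega)\times\mathcal X,\qquad\mathcal X=[W]^e\times\{\text{slots}\}\times\{\text{windows}\}\times\{\text{addresses}\}.$$
Give this set the product measure, uniform on $[W]^e$ and on the addresses. The parameters, chosen below, depend only on $d$ and $\delta$.

Let $\mathcal B$ consist of the placed particles, with integer multiplicities proportional to their measures. Call a facet *marked* if the projections of its $d$ particles to $U\times\Omega$ form a forbidden tuple, in some order. Put $|\mathcal B|$ red points at the centroid of every marked facet. The construction takes polynomial time.

The centroid of a facet lies in the hull of a set of blue points exactly when that set contains the whole facet. In the Yes case, let $S\subseteq U\times\Omega$ be the set given by Lemma 4.2. The hull of $S\times\mathcal X$ contains no red point, so
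$$\mathrm{opt}\le(1/d+\delta)|\mathcal B|.$$

We claim that $\mathrm{opt}\ge(1-2\delta)|\mathcal B|$ in the No case. Otherwise, an optimal separator contains no red point, and the particles inside it form a set $S$ of measure at least $2\delta$ with no marked facet.

For at least a $\delta$ fraction of the elements of $\mathcal X$, the fiber of $S$ in $U\times\Omega$ has measure at least $\delta$. Each such fiber violates at least a $\delta^2/8$ fraction of the constraints. By averaging, there are one forbidden tuple and a set $X\subseteq\mathcal X$ of measure at least
$$\gamma_0=\frac{\delta^3}{8|\Omega|^d}$$
such that the fiber of $S$ over every element of $X$ contains this tuple.

We now use the following observation. A subset of measure $\gamma$ in a product $\mathcal X_1\times\mathcal X_2$ contains a product $X_1\times X_2$, where $X_1$ has measure at least $\gamma/2$ and $X_2$ has measure at least $2^{-|\mathcal X_1|}\gamma/2$. To see this, take the most common fiber among those of measure at least $\gamma/2$.

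Three applications show that $X$ contains a product $Z\times Y\times\mathcal I\times\mathcal W$. The measure of each factor is bounded below in terms of $\gamma_0$ and the sizes of the *earlier* factors of $\mathcal X$. So we can choose the parameters in order.

1. Choose $W$ so that $Z$ has measure greater than $e/W$. On every axis-parallel line, discard the last point of $Z$. This removes measure at most $e/W$, and any surviving point is the first point of a corner $z^0,\dots,z^e$ in $Z$.

2. Choose $L$ and $D$ by Lemma 4.3. Let $\sigma_1,\dots,\sigma_d$ and $u,u'$ be the components of the forbidden tuple. Using only slots in $Y$, there is a corner chain of sign $+1$ with labels
$$(\sigma_1,z^0),(\sigma_2,z^1),\dots,(\sigma_{d-3},z^e),(\sigma_{d-2},z^0).$$
There is also a chain of sign $-1$ with labels $(\sigma_{d-1},z^0),(\sigma_d,z^0)$. Let $\theta$ and $\theta'$ be their times. The integer $T$ is now fixed.

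3. Choose $H$ so that $\mathcal I$ has measure greater than $T/H$. Then some $I'\in\mathcal I$ lies in the $\theta$-th part of some $I\in\mathcal I$. Indeed, suppose not, and follow a random path down the tree of windows. After each visit to $\mathcal I$, with probability $1/T$ the path enters the $\theta$-th part and never visits $\mathcal I$ again. The expected number of visits is then at most $T$. But it equals $H$ times the measure of $\mathcal I$.

4. Choose $A$ so that $\mathcal W$ has measure greater than $1/A$. Pick a scale $k$ in the $\theta'$-th part of $I'$. Some $w,w'\in\mathcal W$ differ only at $k$, with $w_k<w'_k$.

Take the first chain in the cluster $(u,I,w)$, and the second in the cluster $(u',I',w')$. All $d$ particles belong to $S$. By Lemma 4.5 they form a facet, and it is marked. This contradiction proves the claim.

The ratio between the two cases is at least $(1-2\delta)/(1/d+\delta)$, which tends to $d$ as $\delta\to0$. ∎

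**Remark:** The proof also applies when red outliers are forbidden. It shows that hitting a given set of simplex facets of a $d$-polytope by vertices of minimum total weight is hard to approximate within $d-\varepsilon$. This is the same threshold as for arbitrary $d$-uniform hypergraphs [14].

**Remark:** Multiplicities are not essential. Add $d+1$ blue points of multiplicity $|\mathcal B|$ that span a simplex in the interior of the hull, and move each red point slightly toward the center of this simplex. For separators that contain these new points, all relevant containments are now strict. So all copies can be perturbed into distinct points in general position.

## 5 Discussion and Open Problems

Two limitations remain. First, the scheme in three dimensions is only quasi-polynomial. It may lose a $\beta$ fraction of the optimum on each of logarithmically many levels, so the splits need polylogarithmic descriptions. Is there a polynomial-time approximation scheme?

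Second, Theorem 4.1 is a reduction from Unique Games, and its constants grow very quickly as $\varepsilon$ decreases. The geometric part, Sections 4.2–4.5, uses no complexity assumption, and applies to any instances with the gap of Lemma 4.2. Can the lift be made of moderate size, so that $\varepsilon$ may decrease at a useful rate with $n$?

Finally, we have treated only the number of outliers. The sum of their distances to the separator, and the sum of the squared distances, were also studied in [12] for hyperplanes and spheres. Do these measures show a similar jump between three and four dimensions for convex separators?

## References

[1] M. A. Abam, A. M. Lavasani, and D. Pankratov. Maximum weight convex polytope. arXiv:2207.12915, 2022.

[2] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *Proc. 54th IEEE Sympos. Found. Comput. Sci.*, 2013.

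[3] N. Alon, I. Bárány, Z. Füredi, and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput.*, 1:189–200, 1992.

[4] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Math.*, 40:141–152, 1982.

[5] C. Bautista-Santiago, J. M. Díaz-Báñez, D. Lara, P. Pérez-Lantero, J. Urrutia, and I. Ventura. Computing optimal islands. *Oper. Res. Lett.*, 39:246–251, 2011.

[6] J. P. Burling. *On Coloring Problems of Families of Polytopes*. PhD thesis, University of Colorado, 1965.

[7] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[8] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 162:439–485, 2005.

[9] M. G. Dobbins and S. Lee. Polytopes with large transversal ratio. Preprint, 2026.

[10] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35, 1998.

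[11] S. Har-Peled, H. Kaplan, and M. Sharir. Approximating the k-level in three-dimensional plane arrangements. In *Proc. 27th ACM-SIAM Sympos. Discrete Algorithms*, 2016.

[12] S. Har-Peled and V. Koltun. Separability with outliers. In *Proc. 16th Internat. Sympos. Algorithms Comput.*, 2005.

[13] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. 34th ACM Sympos. Theory Comput.*, 2002.

[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Comput. Syst. Sci.*, 74:335–349, 2008.

[15] T. Krawczyk and B. Walczak. On-line approach to off-line coloring problems on graphs with geometric representations. *Combinatorica*, 37:1139–1179, 2017.

[16] S. Lee and E. Nevo. On colorings of hypergraphs embeddable in $\mathbb R^d$. Preprint, 2023.

[17] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36:177–189, 1979.

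[18] N. H. Mustafa, R. Raman, and S. Ray. Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. *SIAM J. Comput.*, 44:1650–1669, 2015.

[19] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.

[20] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 26:645–658, 2013.
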